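# When Are Discrete Confounders Without Loss of Generality? A Complete Classification for Causal Models with Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models and partial identification methods commonly represent each unobserved confounder by a discrete variable. This loses nothing when all observed variables are finite. We determine what happens, in every causal diagram, when some variables are images or otherwise continuous. Let $K(\epsilon)$ be the number of states per confounder needed to reproduce all counterfactual distributions of every model within total variation $\epsilon$. Exactly five behaviors occur, and the diagram decides among them in polynomial time. A bounded number of states is exact; or $K(\epsilon)$ is polynomial in $1/\epsilon$; or $\log K(\epsilon)=\Theta(\epsilon^{-2/(d-2)})$ for a graph distance $d\ge3$; or every model can be approximated but no number of states serves all models; or some model cannot be approximated at all. The bounds require no continuity and do not depend on image resolution. When the continuous variables have no children, the same classification holds for interventional distributions alone.

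## 1 Introduction

A causal generative model must commit to a family of laws for confounders that it never observes. If the family is too small, it omits explanations that fit the data and can understate the range of possible effects. The usual choice is a discrete confounder. For finite observed variables this choice is harmless: in any diagram, finitely many states reproduce the observational distribution (Rosset et al., 2018) and all counterfactual distributions (Zhang et al., 2022). Such canonical representations underlie general algorithms for sharp causal bounds (Duarte et al., 2024). Their state counts grow with the observed domains, so they do not cover images.

Chen et al. (2026) propose that a discrete confounder remains adequate for image generation. They merge all confounders into one and prove that finite-state models are dense in Wasserstein distance (their Thm. 2.2). That result does not bound the number of states, which they select empirically. Merging also discards the independence among confounders and, as they note, can enlarge the feasible set. The next example shows that keeping this independence changes the answer.

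**Example 1 (Two labels and one image).** Let $U_1,U_2,U_3$ be independent and uniform on $[0,1]$. Two labels are given by $X=\mathbf 1\{U_3\le U_1\}$ and $Y=\mathbf 1\{U_3\le U_2\}$, and a two-pixel image by $I=(U_1,U_2)$. Each pair of variables has its own confounder. Take any model with this diagram and this observational distribution, with confounders $U_1',U_2',U_3'$. Put $u=P(X{=}1\mid U_1')$ and $v=P(Y{=}1\mid U_2')$. These are independent, with $\mathbb E[u\mid I]=I_1$ and $\mathbb E[v\mid I]=I_2$. Jensen's inequality gives $\mathbb E|v-\theta|\ge\theta^2-\theta+\frac12$ on $[0,1]$. Hence
$$\tfrac13=P(X\ne Y)\ge\mathbb E|u-v|\ge\mathbb E[u^2]=\tfrac13+\mathbb E(u-I_1)^2 .$$
Thus $u=I_1$ almost surely, and $U_1'$ cannot be discrete. No model with discrete confounders and this diagram fits the data exactly. $\blacksquare$

This paper settles when discrete confounders suffice and how many bits they need. It makes two contributions. *(1) Exact representation.* We give a necessary and sufficient graphical condition for the canonical representation of Zhang et al. (2022) to extend to continuous variables. *(2) Optimal approximation.* For every diagram that violates the condition, we either determine the number of bits per confounder up to a constant factor or show that no finite number suffices. Related work and proofs are in Apps. A and B.

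### 1.1 Preliminaries

A *causal diagram* $\mathcal G$ consists of a directed acyclic graph on $n$ endogenous variables $\mathbf V$ and a set of $m$ confounders. Each confounder $U$ has a set $\mathrm{ch}(U)\subseteq\mathbf V$ of at least two children, and we say that these children *read* $U$. Each variable has a fixed domain. It is either finite with at least two values, or an uncountable standard Borel space, in which case the variable is *continuous*.

A structural causal model (SCM) on $\mathcal G$ has Borel mechanisms $V\gets f_V(\mathit{PA}_V,\mathbf U_V,E_V)$. Here $\mathbf U_V$ lists the confounders read by $V$, and $E_V$ is a private noise. Confounders and noises are mutually independent and take values in standard Borel spaces. An SCM is *$K$-state* if each confounder takes at most $K$ values, and *finite-state* if it is $K$-state for some $K$. As in Chen et al. (2026), private noises may stay continuous.

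Write $\mathbf V_{\mathbf x}$ for the potential outcomes under $\mathrm{do}(\mathbf x)$, where the empty intervention is allowed. With $\mathrm{TV}$ denoting total variation, define
$$\Delta_{\rm ctf}(\mathcal M,\mathcal N)=\sup_{k,\ \mathbf x_1,\dots,\mathbf x_k}\mathrm{TV}\bigl(P(\mathbf V_{\mathbf x_1},\dots,\mathbf V_{\mathbf x_k};\mathcal M),\,P(\mathbf V_{\mathbf x_1},\dots,\mathbf V_{\mathbf x_k};\mathcal N)\bigr).$$
Let $\Delta_{\rm int}\le\Delta_{\rm ctf}$ be the same supremum with $k=1$. It compares only observational and interventional distributions. Logarithms are natural.

## 2 Canonical Causal Models with Continuous Variables

The *confounding graph* joins two endogenous variables when they read a common confounder. Its connected components are the *c-components*. Two features of the confounding structure govern the classification.

**Definition 2.1 (Wide variables).** A variable is *wide* if it is continuous or has a continuous parent, and *narrow* otherwise. Let $d$ be the least distance in the confounding graph between two distinct wide variables. Set $d=\infty$ if no c-component contains two of them.

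The narrow variables are exactly those with finitely many response functions.

**Definition 2.2 (Shielded diagram).** Suppose $d=\infty$. Let $W$ be wide, and let $U$ be a confounder in its c-component that $W$ does not read. Define:

- $A(U)$, the connected component of $W$ after deleting $\mathrm{ch}(U)$ from the confounding graph;
- $R(U)$, the confounders with a child in $A(U)$;
- $B(U)$, the children of confounders in $R(U)$ that lie outside $A(U)$. Necessarily $B(U)\subseteq\mathrm{ch}(U)$.

The confounder $U$ is *shielded* if some single confounder in $R(U)$ is read by all of $B(U)$. The diagram is *shielded* if every such $U$ is shielded.

If every confounder has exactly two children, this says that **the c-component of each wide variable is a tree**. Indeed, $U$ is then shielded exactly when $|B(U)|=1$, which always holds in a tree. If there is a cycle, take an edge outside a breadth-first tree rooted at $W$. Neither endpoint is an ancestor of the other, so both belong to $B(U)$.

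### 2.1 The Number of Confounder States

Let $K(\epsilon)$ be the least $K$ such that every SCM $\mathcal M$ on $\mathcal G$ admits a $K$-state SCM $\mathcal N$ on $\mathcal G$ with $\Delta_{\rm ctf}(\mathcal M,\mathcal N)\le\epsilon$. It is $\infty$ if no such $K$ exists.

**Theorem 2.3 (Classification of Discrete Confounding).** *For every causal diagram, the following hold as $\epsilon\downarrow0$. Constants depend only on the diagram and the sizes of the finite domains.*

| Case | Diagram | Confounder states |
|---|---|---|
| (i) | $d=\infty$, shielded | $K(0)<\infty$ |
| (ii) | $d=\infty$, not shielded | $\log K(\epsilon)=\Theta(\log(1/\epsilon))$ |
| (iii) | $3\le d<\infty$ | $\log K(\epsilon)=\Theta(\epsilon^{-2/(d-2)})$ |
| (iv) | $d=2$ | every SCM is a limit of finite-state SCMs, but $K(\epsilon)=\infty$ for small $\epsilon$ |
| (v) | $d=1$ | some SCM is not a limit of finite-state SCMs |

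*In cases (ii)–(v), some SCM is at positive distance from each finite-state SCM. If no continuous variable has a child, all these statements also hold with $\Delta_{\rm int}$ in place of $\Delta_{\rm ctf}$.*

Finite-state confounders are therefore without loss of generality precisely in case (i). There, every interventional or counterfactual query has the same identified set over $K(0)$-state models as over all models. In cases (ii) and (iii), the $K(\epsilon)$-state models that fit the data within $\epsilon$ approximate every compatible causal explanation within $\epsilon$.

Consider image generation with finite labels, one image, and any number of unlabeled attributes. Substituting out the unlabeled attributes leaves a diagram whose only wide variable is the image, so $d=\infty$. Polynomially many clusters then always suffice, whatever the resolution. A bounded number is exact if and only if that diagram is shielded. With several images, such as two scans of one patient, the cost depends on how closely confounding links them.

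Replacing total variation by the Wasserstein distance $W_1$ does not lower the resolution-free cost. Use the mean absolute pixel difference for images and the discrete metric for labels, and sum over variables.

**Corollary 2.4 (Wasserstein approximation).** *Suppose every continuous variable is an image in $[0,1]^p$ with no children. Define $K_p(\epsilon)$ like $K(\epsilon)$, using the distance $\sup_{\mathbf x}W_1(P(\mathbf V_{\mathbf x};\mathcal M),P(\mathbf V_{\mathbf x};\mathcal N))$. In cases (i)–(iii), $\sup_pK_p(\epsilon)$ has the growth stated in Thm. 2.3. In cases (iv) and (v), there are $c,\epsilon_0>0$ with $K_p(\epsilon_0)\ge2^{cp}$ for all large $p$.*

## 3 Constructions and Lower Bounds

We first remove the directed edges. A *network* on $\mathcal G$ gives each variable an output $O_V=g_V(\mathbf U_V,E_V)$. Narrow variables have finite outputs, with at most $Q$ joint values. Wide variables have standard Borel outputs. A network is *binary* if each narrow output is a bit. The distance between two networks is the total variation between their joint output laws.

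**Lemma 3.1 (Reduction to networks).**

*(a) Every SCM $\mathcal M$ has a network such that any $K$-state network within $\epsilon$ of it yields a $K$-state SCM $\mathcal N$ with $\Delta_{\rm ctf}(\mathcal M,\mathcal N)\le\epsilon$. Here $Q$ depends only on the diagram and the finite domains.*

*(b) Every binary network has an SCM $\mathcal M$ such that any $K$-state SCM $\mathcal N$ yields a $K$-state binary network within $\Delta_{\rm ctf}(\mathcal M,\mathcal N)$ of it. If no continuous variable has a child, the distance is also at most $3^n\Delta_{\rm int}(\mathcal M,\mathcal N)$.*

We also use the following known fact (Rosset et al., 2018).

**Lemma 3.2 (Finite outputs).** *Suppose the outputs of a network take at most $N$ joint values. Keeping the mechanisms, one can replace each confounder's law by a law on at most $N$ points without changing the output law.*

### 3.1 Exact Representation

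**Lemma 3.3.** *In a shielded diagram, every network has the same output law as a $K_0$-state network, where $K_0$ depends only on $\mathcal G$ and $Q$.*

**Lemma 3.4.** *Suppose $d=\infty$ and the diagram is not shielded. There are $c,C>0$ and one binary network that is at distance at least $cK^{-C}$ from every $K$-state network, for every $K$.*

The construction starts far from the wide variable. It splits a group of confounders into a finite part and a continuous remainder, and passes the remainder to the shield. Eventually all continuous randomness becomes private noise of the wide variable. Without a shield, the wide variable can probe two independent sides of one confounder, and the argument of Example 1 applies.

### 3.2 Approximate Representation

**Lemma 3.5.** *If $d\ge2$, every network is a limit of finite-state networks. For $\epsilon\le\frac12$, accuracy $\epsilon$ is achieved with $\log K=O(\epsilon^{-2/(d-2)})$ if $3\le d<\infty$, and with $\log K=O(\log(1/\epsilon))$ if $d=\infty$. The constants depend only on $\mathcal G$ and $Q$.*

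**Lemma 3.6.**

*(a) Let $2\le d<\infty$. There is $c>0$ such that, for every large power of two $D$, some binary network requires $\log K\ge cD$ at accuracy $D^{-(d-2)/2}/120$. Each of its wide outputs takes at most $2^D$ values. Moreover, some binary network has no exact finite-state version.*

*(b) Let $d=1$, and let two wide variables both output their shared confounder. If it is uniform on $[0,1]$, the network is at distance $1$ from every finite-state network. If it is uniform on $D\ge16K^m$ points, the distance from every $K$-state network is at least $\frac12$.*

The exponent counts layers. The influence of one wide variable on another passes through $d-2$ bounded integral kernels. Each kernel shrinks a covering radius by a factor $\eta$ at a cost of $O(\eta^{-2})$ bits, and we need $\eta^{d-2}\approx\epsilon$. A chain of Hadamard kernels shows that this cost is necessary.

## 4 Conclusion

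Whether discrete confounders can represent causal models of images is a property of the diagram. Thm. 2.3 identifies the diagrams where they are exact and gives the optimal number of bits, up to a constant factor, whenever that number is finite. Two questions remain open: the exact polynomial exponent in case (ii), and the classification under $\Delta_{\rm int}$ when continuous variables have children.

## A Related Work

**Exact canonical models.** Balke and Pearl (1997) use response types for instrumental variables. Evans (2018) extends them to "geared" diagrams by nesting response functions. Rosset et al. (2018) and Zhang et al. (2022) treat all diagrams with finite observed domains, which is the part of case (i) with no wide variable. Lem. 3.3 combines Evans's nesting with the Carathéodory argument of Rosset et al. The threshold mechanisms of Example 1 resemble their binary triangle example, which does have a finite-state model. For a single treatment and outcome, Ilse et al. (2021) reduce the confounder to the treatment's domain while preserving observational and interventional distributions.

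**Approximation with continuous variables.** Tan et al. (2024) approximate SCMs by neural models under Lipschitz assumptions. Chen et al. (2026) and Zhang et al. (2026) prove density of discretized exogenous domains for treatment–outcome models. To our knowledge, no earlier work characterizes the diagrams that admit exact or resolution-free discretization.

**Shared randomness.** Newman (1991) compresses shared randomness by sampling, and Uchibori et al. (2026) do so for networks with finite inputs and outputs. Bowles et al. (2015) study finite shared randomness in Bell experiments with a continuum of settings. There the settings are external inputs, whereas here the confounders that feed the continuous variables must also be discretized.

**Standard tools.** The covering argument uses the multiplicativity of entropy numbers (Carl and Stephani, 1990). The matching lower bound uses Maurey's sampling argument, the Sauer–Shelah lemma, and the subgaussian maximal inequality (Vershynin, 2018).

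## B Proofs

Conditional distributions exist on standard Borel spaces and can be sampled from independent noise by Borel maps. We use this throughout. In the lower-bound constructions, any output that is not specified is constant.

### B.1 Proof of Lems. 3.1 and 3.2

*Proof of Lem. 3.1(a).* For narrow $V$, let $O_V$ be the response function $f_V(\cdot,\mathbf U_V,E_V)$. For wide $V$, let $O_V=(\mathbf U_V,E_V)$. Given a $K$-state network $O'$, define $\mathcal N$ by $V\gets O'_V(\mathit{PA}_V)$ for narrow $V$ and $V\gets f_V(\mathit{PA}_V,O'_V)$ for wide $V$. Every finite list of counterfactuals is the same Borel function of $O$ in $\mathcal M$ as of $O'$ in $\mathcal N$. Applying a function cannot increase total variation. $\square$

*Proof of Lem. 3.1(b).* Fix a reference value $v^0$ for every variable $V$, and a second value $v^1$ for every finite one. Define $\mathcal M$ as follows.

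- A narrow $V$ equals $v^0$ if $O_V=1$, and $v^1$ otherwise.
- A continuous $V$ equals any fixed Borel injective encoding of $O_V$.
- For a finite $V$ with a continuous parent $Z$, encode $O_V$ in $\{0,1\}^{\mathbb N}$ and fix distinct values $z_1,z_2,\dots$ of $Z$. Let $V=v^0$ if $Z=z_j$ for some $j$ and the $j$th bit is $1$. Otherwise let $V=v^1$.

Each $O_V$ is recovered by a Borel decoder from countably many potential outcomes $V_{pa}$, in which all parents are fixed. For narrow $V$ the decoder is $\mathbf 1\{V_{pa^0}=v^0\}$, and for continuous $V$ it uses only $V_{pa^0}$. In any SCM, $V_{pa}$ is a function of $(\mathbf U_V,E_V)$. The same decoders therefore turn $\mathcal N$ into a $K$-state binary network. Total variation between laws of sequences is the supremum over finite prefixes, which gives the first bound.

Now suppose no continuous variable has a child, so that all finite variables are narrow. For a set $S$ of narrow variables, set all other narrow variables to their reference values by intervention. By induction along the causal order, all of $S$ take their reference values exactly when $O_V=1$ for all $V\in S$. On this event each continuous $V$ equals $V_{pa^0}$. Hence
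$$\mu_S(\Gamma)=P(O_V=1\text{ for all }V\in S,\ O_{\rm wide}\in\Gamma)$$
is an interventional probability, in both models. The probability that the narrow outputs equal $1$ exactly on $T$ and that $O_{\rm wide}\in\Gamma$ is $\sum_{S\supseteq T}(-1)^{|S\setminus T|}\mu_S(\Gamma)$. There are at most $3^n$ pairs $T\subseteq S$, which gives the second bound. $\square$

*Proof of Lem. 3.2.* The output law is the mean of the random vector $P(O=\cdot\mid U)$, which lies in a simplex of dimension $N-1$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. By Carathéodory's theorem, $N$ values of $U$ suffice. Treat the confounders one at a time. $\square$

### B.2 Proof of Lem. 3.3

Outputs in different c-components are independent, so we treat each component separately. Lem. 3.2 handles those without a wide variable. Consider a component with one wide variable $W$ and at least one confounder.

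**Splitting a group of confounders.** Let $F$ be a set of confounders whose children form two disjoint sets $S$ and $T$. Suppose each variable in $S$ is narrow and reads only confounders in $F$, and each variable in $T$ reads all of $F$.

Move the private noise of each variable in $S$ into one of its confounders. Then $O_S=g(\mathbf U_F)$ is deterministic. By Lem. 3.2 there are independent variables $C_U$, $U\in F$, each with at most $Q$ values, such that $g(\mathbf C_F)$ has the law of $g(\mathbf U_F)$. For each value $o$ of positive probability, independently draw $\Xi_o\sim P(\mathbf U_F\mid O_S=o)$. Put
$$\tilde{\mathbf U}_F=\Xi_{g(\mathbf C_F)} .$$
Then $\tilde{\mathbf U}_F$ has the law of $\mathbf U_F$, and $g(\tilde{\mathbf U}_F)=g(\mathbf C_F)$ almost surely. Let $S$ use $\mathbf C_F$ and let $T$ use $\tilde{\mathbf U}_F$. The output law is unchanged. The confounders in $F$ are now finite, provided every variable in $T$ has access to $\Xi=(\Xi_o)_o$.

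**Induction on the number of confounders.** If $W$ reads every confounder, split all of them with $T=\{W\}$, and make $\Xi$ private noise of $W$.

Otherwise, among the confounders not read by $W$, choose $U$ with $|A(U)|$ largest. Write $A,R,B$ for its three sets. Let $F$ be the confounders outside $R$, and let $S$ be the variables outside $A\cup B$. Variables in $A$ read only $R$, and variables in $S$ read only $F$. Note that $U\in F$.

We claim that each $V\in B$ reads every $U'\in F$. Since $U'$ has no child in $A$, we have $A(U')\supseteq A$. If $V$ did not read $U'$, then $V\in A(U')$, because $V$ is adjacent to $A$. This contradicts the choice of $U$.

Split $F$ with $T=B$. Store $\Xi$ in a confounder $U^*\in R$ that all of $B$ reads, which exists because $U$ is shielded. Now form a smaller network on $A\cup B$ with confounders $R$. Variables in $A$ keep their outputs. Each variable in $B$ outputs the table of its outputs for all values of $\mathbf C_F$. It has at most $Q^{Q^m}$ possible tables. A finite-state version of the smaller network gives one of the original: add independent copies of the $C_U$, compute $O_S$, and evaluate the tables.

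The smaller network is connected. It remains to check that it is shielded. Let $U'\in R$ be a confounder not read by $W$. Write $A_1,R_1,B_1$ for its sets in the original network and $A_2,R_2,B_2$ for those in the smaller one. The variables in $B$ are pairwise adjacent through $U^*$, and $B$ separates $A$ from $S$. Any part of a path that uses $F$ between two variables of $B$ can therefore be shortcut through $U^*$. It follows that
$$A_2=A_1\setminus S,\qquad R_2=R_1\setminus F,\qquad B_2\subseteq B_1 .$$
Let $U^\circ\in R_1$ be read by all of $B_1$. If $U^\circ\notin F$, it still shields $U'$. If $U^\circ\in F$, then $B_1\subseteq\mathrm{ch}(U^\circ)\cap\mathrm{ch}(U')\subseteq B$. Moreover, $A_1$ meets $B\cup S$ and hence meets $B$. So $U^*\in R_2$, and $U^*$ shields $U'$. The induction hypothesis completes the proof. $\square$

### B.3 Proof of Lem. 3.4

Let $U$ be unshielded, with wide variable $W$ and sets $A,R,B$. Choose a minimal subset of $B$ whose members have no common confounder in $R$. It has at least two members, so split it into nonempty parts $S_1,S_2$. Let $\Lambda_i$ be the set of exogenous variables, including private noises, read by every member of $S_i$. Each $\Lambda_i$ contains $U$ and meets $R$, while
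$$\Lambda_1\cap\Lambda_2\cap R=\emptyset .$$
Fix a spanning tree of $A$ rooted at $W$. Let $P_i\in A$ be a variable of least depth that reads a confounder $U_i\in\Lambda_i$. Call the tree path from $W$ to $P_i$ *path $i$*. No variable before $P_i$ on this path reads anything in $\Lambda_i$.

**The target network.** Put $w_j=1/(j(j+1))$ and $t_j=w_1+\dots+w_j=j/(j+1)$ for $j\ge1$. Draw $\gamma,a_1,a_2$ independently from $w$, and store them in $U,U_1,U_2$, respectively. Every member of $S_i$ outputs $\mathbf 1\{\gamma\le a_i\}$.

Each $V\ne W$ on either path receives an independent query $q_V$, equal to $(i,j)$ with probability $w_j/2$. It is stored in a confounder that $V$ shares with its tree parent. When $q_V=(i,j)$, the variable $V$ outputs:

- $\mathbf 1\{a_i>j\}$, if $V=P_i$;
- $\mathbf 1\{q_{V'}=q_V\}$, if $V$ has a successor $V'$ on path $i$;
- $0$, otherwise.

The variable $W$ outputs all the queries and $a_i$ that it reads.

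Define an event $\mathcal E_{ij}$ and a bit $b_{ij}$ from the outputs. If $P_i=W$, let $\mathcal E_{ij}$ be the sure event, and compute $b_{ij}=\mathbf 1\{a_i>j\}$ from the output of $W$. Otherwise, let $\mathcal E_{ij}$ be the event that $W$ reports query $(i,j)$ for its successor on path $i$ and all interior variables of the path output $1$. In this case $b_{ij}$ is the output of $P_i$.

In the target, $\mathcal E_{ij}$ has probability $p_{ij}\ge(4j^2)^{-n}$ and is independent of $(\gamma,a_1,a_2)$. On this event $b_{ij}=\mathbf 1\{a_i>j\}$.

Let $\tau$ equal $t_j$ with probability $w_j$, and put $\varphi(\theta)=\mathbb E|\tau-\theta|$. Let $Y_i$ be the output of a fixed member of $S_i$, and let $h_{ij}=\mathbf 1_{\mathcal E_{ij}}(2b_{ij}-1)$. The target satisfies
$$\mathbb EY_i=\mathbb E\tau,\qquad P(Y_1\ne Y_2)=\mathbb E\varphi(\tau),\qquad \mathbb E[h_{ij}(Y_i-\theta)]=p_{ij}\varphi(\theta)\ \text{ for }\theta\in[t_j,t_{j+1}].\tag{1}$$

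**An approximating network.** Now work in a $K$-state network within $\epsilon$ of the target. Put $\tilde Y_i=\mathbb E[Y_i\mid\Lambda_i]$ and $\eta=2n\epsilon$.

For $V\in S_i$, let $\Pi_V$ be conditional expectation given the exogenous inputs of $V$. Since $P(Y_i\ne O_V)\le\epsilon$ and $\Pi_VO_V=O_V$, we have $\mathbb E|Y_i-\Pi_VY_i|\le2\epsilon$. These operators are $L^1$ contractions. By independence, their product over $S_i$ is conditional expectation given $\Lambda_i$. Telescoping gives $\mathbb E|Y_i-\tilde Y_i|\le\eta$.

Let $u_i=\mathbb E[\tilde Y_i\mid R]\in[0,1]$ and $\varphi_i(\theta)=\mathbb E|u_i-\theta|$. Each $u_i$ is a function of $\Lambda_i\cap R$. Hence $u_1$ and $u_2$ are independent, and $u_1$ takes at most $K^m$ values.

Fix an integer $L\ge1$ and set $\delta=4\eta(4L^2)^n+2/L$. We claim that
$$\varphi_i(\theta)\ge\varphi(\theta)-\delta\qquad\text{for all }\theta\in[0,1].\tag{2}$$
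First let $\theta\in[t_j,t_{j+1}]$ with $j\le L$. The variable $h_{ij}$ is a function of $R$ and the private noises in $A$, so $\mathbb E[h_{ij}\tilde Y_i]=\mathbb E[h_{ij}u_i]$. The event $\mathcal E_{ij}$ involves only variables that read nothing in $\Lambda_i$, so it is independent of $u_i$. With Eq. (1), this gives
$$p_{ij}\varphi(\theta)-2\epsilon-\eta\le\mathbb E[h_{ij}(u_i-\theta)]\le P(\mathcal E_{ij})\,\varphi_i(\theta)\le p_{ij}\varphi_i(\theta)+\epsilon .$$
Dividing by $p_{ij}$ proves the claim for these $\theta$. For $\theta\le t_1$, we have $\varphi_i(\theta)\ge\mathbb Eu_i-\theta\ge\varphi(\theta)-\epsilon$. For $\theta\ge t_{L+1}$, we have $\varphi_i(\theta)\ge\theta-\mathbb E\tau-\epsilon\ge\varphi(\theta)-2(1-\theta)-\epsilon$. This proves Eq. (2).

**Counting states.** Jensen's inequality and Eq. (1) give
$$\mathbb E|u_1-u_2|\le\mathbb E|\tilde Y_1-\tilde Y_2|\le\mathbb E\varphi(\tau)+\epsilon+2\eta\le\mathbb E\varphi(\tau)+\delta .$$
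Independence, Eq. (2) and Fubini's theorem give
$$\mathbb E|u_1-u_2|=\mathbb E\varphi_2(u_1)\ge\mathbb E\varphi(u_1)-\delta=\mathbb E\varphi_1(\tau)-\delta .$$
Thus $\psi=\varphi_1-\varphi+\delta$ is nonnegative on $[0,1]$ and satisfies $\mathbb E\psi(\tau)\le3\delta$.

Put $r_j=w_{j+1}/2$. The intervals $(t_j-r_j,t_j+r_j)\subset[0,1]$ are disjoint. So for some $j\le K^m+1$, the $j$th interval contains no value of $u_1$. On it, $\varphi_1$ is affine, while $\varphi$ has a kink at $t_j$ where its slope rises by $2w_j$. Therefore
$$\psi(t_j)=\tfrac12\bigl(\psi(t_j-r_j)+\psi(t_j+r_j)\bigr)+w_jr_j\ge w_jr_j .$$
It follows that $3\delta\ge w_j^2r_j\ge\frac12(K^m+3)^{-6}$. Choosing $L=24(K^m+3)^6$ gives $\delta\ge4/L$, and hence $8n\epsilon(4L^2)^n\ge2/L$. This is the required bound $\epsilon\ge cK^{-C}$. $\square$

### B.4 Proof of Lem. 3.5

We may assume that each wide $W$ outputs $(\mathbf U_W,E_W)$, since its original output is a function of this pair.

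**Density for $d\ge2$.** For each confounder, take increasingly fine finite partitions that generate its Borel sets. Each narrow output agrees, with probability tending to one, with a function of its private noise and the cells of its confounders. Let the new confounders be the cell indices, and let the narrow variables use these functions. Each confounder has at most one wide child, which privately samples the confounder's value given its cell. The result can be coupled with the original network so that the wide outputs agree and the narrow outputs agree with probability tending to one.

**Finite summaries.** For wide $W$, let $\pi_a$ be the law of all other outputs given $\mathbf U_W=a$. Suppose a Borel map $J_W(a)$ with $N_W$ values satisfies
$$J_W(a)=J_W(a')\ \Longrightarrow\ \mathrm{TV}(\pi_a,\pi_{a'})\le\epsilon/n.\tag{3}$$
Resampling $O_W$ from $P(O_W\mid J_W)$ replaces $\pi_a$ by its average over a cell. This moves the output law by at most $\epsilon/n$. Markov kernels contract total variation, so resampling all wide outputs moves it by at most $\epsilon$.

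To realize the resampled law, apply Lem. 3.2 to the network in which each $W$ outputs $J_W$. Then let $W$ draw its output from $P(O_W\mid J_W)$ using private noise. This uses $K\le Q\prod_WN_W$ states. It remains to bound $N_W$.

**The case $d=\infty$.** Only the narrow outputs in the c-component of $W$ depend on $a$, and they are independent of the other components. Round each of their at most $Q$ joint probabilities down to a multiple of $\epsilon/(nQ)$. This gives Eq. (3) with $N_W\le(1+nQ/\epsilon)^Q$.

**A covering bound.** Let $T$ be an operator between Hilbert spaces with Hilbert–Schmidt norm at most $1$. Let $0<\eta\le1$ and $k=\lceil4/\eta^2\rceil$. We claim that $8^k$ balls of radius $\eta$ cover the image of the unit ball.

In the singular basis, a point of the image has coordinates $\sigma_jx_j$, where $\sigma_j\le j^{-1/2}$ and $\sum_j|\sigma_jx_j|\le1$. Discard the coordinates after the $k$th, and round the others toward zero to multiples of $1/k$. Each step causes error at most $k^{-1/2}\le\eta/2$. At most $2^k\binom{2k}{k}\le8^k$ integer vectors in dimension $k$ have $\ell^1$ norm at most $k$, which proves the claim.

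Apply the claim repeatedly, each time to the balls of the previous cover. For a product of $r$ such operators, $8^{rk}$ balls of radius $\eta^r$ then suffice.

**The case $3\le d<\infty$.** Let layer $j$ consist of the variables at distance $j$ from $W$. Layers $1,\dots,d-1$ are narrow, and may be empty. Let $\mathbf U_j$ collect the confounders whose nearest child lies in layer $j$, so that $\mathbf U_0=\mathbf U_W$.

Layer $j$ reads only $\mathbf U_{j-1}$ and $\mathbf U_j$. Write $\kappa_j(o_j\mid u_{j-1},u_j)$ for the conditional law of its outputs. For fixed $o_j$, this kernel is bounded by $1$. It therefore defines an operator $T_j^{o_j}:L^2(\mathbf U_{j-1})\to L^2(\mathbf U_j)$ of Hilbert–Schmidt norm at most $1$. For $o=(o_1,\dots,o_{d-1})$, put
$$h_a^o=T_{d-1}^{o_{d-1}}\cdots T_2^{o_2}\,\kappa_1(o_1\mid a,\cdot).$$
The variables beyond layer $d-1$ read none of $\mathbf U_0,\dots,\mathbf U_{d-2}$. Let $\nu(\cdot\mid u_{d-1})$ be the conditional law of their outputs. Then $\pi_a(o,\Gamma)=\mathbb E[h_a^o(\mathbf U_{d-1})\,\nu(\Gamma\mid\mathbf U_{d-1})]$, and so
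$$\mathrm{TV}(\pi_a,\pi_{a'})\le\tfrac12\sum_o\|h_a^o-h_{a'}^o\|_2 .$$
For each $o$, apply the covering bound with $r=d-2$ and $\eta^r=\epsilon/(nQ)$. Let $J_W(a)$ list, for each $o$, the first ball that contains $h_a^o$. This map is Borel and satisfies Eq. (3). Finally, $\log N_W\le Qrk\log8=O(\epsilon^{-2/(d-2)})$. $\square$

### B.5 Proof of Lem. 3.6

*Part (a).* Let $V_0,\dots,V_d$ be a shortest path between wide variables. Its interior variables are narrow, and nonconsecutive variables share no confounder. Choose a confounder $\gamma_j$ shared by $V_j$ and $V_{j+1}$. Write bits as $\pm1$, and put $r=d-2$ and $\rho=D^{-r/2}$. Norms and inner products on $\mathbb R^D$ refer to the uniform probability measure on $[D]$.

**The target network.** Let $H$ be a $D\times D$ Hadamard matrix. Let $\gamma_0=s$ be uniform on $\{\pm1\}^D$, and let $\gamma_1,\dots,\gamma_{d-1}$ be uniform on $[D]$. Write $t=\gamma_{d-1}$. The outputs are
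$$O_0=s,\qquad O_1=s(\gamma_1),\qquad O_j=H(\gamma_{j-1},\gamma_j)\ \ (2\le j<d),\qquad O_d=t .$$
For $\Pi=O_1\cdots O_{d-1}$, we have $\mathbb E[\Pi\mid s,t]=\rho\,y_s(t)$, where $y_s=s^\top(H/\sqrt D)^r$. The matrix $H/\sqrt D$ is orthogonal. Hence each $y_s(t)$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E_s\|y_s\|_1\ge1/\sqrt3$.

**An approximating network.** Take a $K$-state network within $\epsilon\le\rho/120$. Using private noise, make its endpoint outputs $s$ and $t$ exactly uniform. This increases the distance to at most $3\epsilon$. The two outputs are independent, so $C_s(t)=\mathbb E[\Pi\mid s,t]$ satisfies
$$\mathbb E_s\|C_s/\rho-y_s\|_1\le6\epsilon/\rho\le\tfrac1{20}.\tag{4}$$
Ignore the variables off the path, and regard a confounder with one child on the path as private noise. Let $\Gamma_j$ collect the confounders shared by $V_j$ and $V_{j+1}$. Then $\Gamma_0$ takes at most $K^m$ values, and
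$$C_s=\sum_kP(\Gamma_0=k\mid s)\,c_k,\qquad c_k=\Phi\,T_{d-1}\cdots T_2\,g_k .$$
Here $g_k=\mathbb E[O_1\mid\Gamma_0=k,\Gamma_1]$ has norm at most $1$. The operator $T_j$ has kernel $\mathbb E[O_j\mid\Gamma_{j-1},\Gamma_j]$, so its Hilbert–Schmidt norm is at most $1$. The contraction $\Phi$ is conditional expectation given $t$.

Fix a power of two $\theta\le1/(r+1)$, depending only on $r$, such that
$$(r+1)\theta\log\frac{e}{(r+1)\theta}\le\frac1{36},$$
and let $D\ge1/\theta$. Truncating singular values writes each $T_j$ as an operator of rank at most $\theta D$ plus one of norm at most $(\theta D)^{-1/2}$. By telescoping, their product is an operator of rank at most $r\theta D$ plus one of norm at most $\rho\theta^{-r/2}$. So there is a subspace $\mathcal L\subseteq\mathbb R^D$ of dimension at most $r\theta D$ with
$$c_k/\rho\in\mathcal L+b_k,\qquad\|b_k\|_2\le\theta^{-r/2}.$$
For $r=0$ this holds with $\mathcal L=\{0\}$.

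**Few sign patterns.** Let $\ell=400\,\theta^{-r}$. An average of $\ell$ independent draws of $b_k$, with $k\sim P(\Gamma_0\mid s)$, has mean squared distance at most $1/400$ from its expectation. For each $s$ we can therefore choose such an average $\bar b$ and a point $z_s\in\mathcal L+\bar b$ with $\|z_s-C_s/\rho\|_2\le1/20$. By Eq. (4), $\mathbb E_s\|z_s-y_s\|_1\le1/10$.

The points $z_s$ lie in at most $K^{m\ell}$ linear subspaces, each of dimension at most $k_0=(r+1)\theta D$. Take $\mathrm{sign}(0)=1$. The sign patterns of one such subspace have VC dimension at most $k_0$. By the Sauer–Shelah lemma there are at most $(eD/k_0)^{k_0}\le e^{D/36}$ of them. Thus the set $\Sigma$ of all vectors $\mathrm{sign}(z_s)$ satisfies
$$\log|\Sigma|\le m\ell\log K+D/36.\tag{5}$$

**Many sign patterns.** We have $\langle y_s,\mathrm{sign}(z_s)\rangle\ge\|y_s\|_1-2\|y_s-z_s\|_1$. Hence
$$\mathbb E_s\max_{\sigma\in\Sigma}\langle y_s,\sigma\rangle\ge\tfrac1{\sqrt3}-\tfrac15>\tfrac13 .$$
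For fixed $\sigma$, the inner product is a sum of independent signs whose squared coefficients total $1/D$. The subgaussian maximal inequality bounds the expected maximum by $\sqrt{2\log|\Sigma|/D}$. Thus $\log|\Sigma|\ge D/18$, and Eq. (5) gives $\log K\ge D/(36m\ell)$.

**No exact version.** Let each $\gamma_j$ have full support on $\mathbb N$. Set $O_0=\gamma_0$, $O_d=\gamma_{d-1}$, and $O_j=\mathbf 1\{\gamma_{j-1}=\gamma_j\}$ for $0<j<d$. The matrix with entries $P(O_0=s,\ O_1=\dots=O_{d-1}=1,\ O_d=t)$ is diagonal with infinitely many positive entries. In a $K$-state network, conditioning on $\Gamma_0$ shows that its rank is at most $K^m$.

*Part (b).* In a $K$-state network, the law of the two outputs is a mixture of at most $K^m$ product measures $\mu_k\otimes\nu_k$. For $\theta>0$, let $Z$ be the set of points with mass at least $\theta$ under some $\mu_k$. Then $|Z|\le K^m/\theta$. The event that the two outputs are equal and lie outside $Z$ has probability at most $\theta$. In the two targets it has probability $1$ and at least $1-K^m/(\theta D)$, respectively. Let $\theta\downarrow0$ in the first case, and take $\theta=\frac14$ in the second. $\square$

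### B.6 Proof of Thm. 2.3

Lem. 3.1(a) transfers Lems. 3.3 and 3.5 to SCMs. This gives case (i), the upper bounds in (ii) and (iii), and density in (iv). They hold for $\Delta_{\rm ctf}$ and hence for $\Delta_{\rm int}$.

Lem. 3.1(b) transfers the lower bounds, losing at most the constant factor $3^n$. Lem. 3.4 gives the lower bound in (ii). For (iii), apply Lem. 3.6(a) with the largest power of two $D$ such that $3^n\epsilon\le D^{-(d-2)/2}/120$. For (iv), this condition does not involve $D$, so we let $D\to\infty$. Lem. 3.6(b) gives (v). In each of (ii)–(v), Lems. 3.4 and 3.6 also supply a single model with no exact finite-state version. $\square$

### B.7 Proof of Cor. 2.4

The metric has diameter at most $n$, so $W_1\le n\,\mathrm{TV}$. The upper bounds follow from Thm. 2.3.

For the lower bounds, use targets with finite wide outputs. Lem. 3.6 supplies these in cases (iii)–(v). In case (ii), the wide output in App. B.3 is countable, and merging all but finitely many of its values changes the target arbitrarily little.

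By the Gilbert–Varshamov bound, there is $c_0>0$ such that, for large $p$, the cube $\{0,1\}^p$ contains at least $2^{c_0p}$ images at pairwise distance at least $\frac14$. Use these codewords as the encoding in Lem. 3.1(b), and call the resulting SCM $\mathcal M$.

Suppose a $K$-state SCM is within $\epsilon$ of $\mathcal M$ in $W_1$ under every intervention. Round each of its images to the nearest codeword. Since images have no children, this gives a $K$-state SCM $\mathcal N$ with the same labels. Two coupled samples at distance less than $\frac18$ agree after rounding, so $\Delta_{\rm int}(\mathcal M,\mathcal N)\le8\epsilon$.

The lower bounds in (ii) and (iii) follow by taking $p$ large. For (iv), take the largest power of two $D\le c_0p$ in Lem. 3.6(a). For (v), take $D=\lfloor2^{c_0p}\rfloor$ in Lem. 3.6(b). Both give $K_p(\epsilon_0)\ge2^{cp}$. $\square$

## C Common Questions

1. **Does case (v) contradict the density theorem of Chen et al. (2026)?** No. Their theorem uses $W_1$ on a fixed compact domain, and the number of states may depend on that domain and on the model. It also concerns interventions on a single treatment. Their models have continuous mechanisms, whereas ours are only required to be Borel.

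2. **Does Thm. 2.3 compute the full range of causal effects?** It determines when finite-state models contain that range, and how many states approximate it. It does not provide an efficient search over those models. The bound on $K(0)$ from App. B.2 can be very large, and we do not claim that it is optimal.
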